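\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\gfull}{\hat g^{\mathrm{full}}}

\title{RESTART: Transfer Learning That Competes with\\ the Full-Data Learner under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generic transfer learning pipelines guard against negative transfer by validation, so their guarantees refer to a learner that has been denied part of the primary data. We propose RESTART, a pipeline that competes with an arbitrary learner fitted on all $n$ primary observations. It also competes with $M$ transfer candidates, each of which may use half of the primary data and any independent auxiliary data. Suppose the labels are binary, with class probabilities in $[\eta,1-\eta]$ for a known $\eta$. For any chosen $\epsilon\in(0,1]$, the expected excess squared error of RESTART is at most $1+\epsilon$ times that of the best competitor, plus a penalty of order $\log(M+1)/n+1/(\epsilon\eta n)$. No condition is placed on the stability or the learning curve of the learner. A bound of the same form holds for regression with a bounded mean and Gaussian noise of known variance. For classification with $\eta\le1/4$, we determine the minimax penalty jointly in $n$, $M$, $\eta$ and $\epsilon$, and RESTART attains it. At any fixed leading constant above one, label noise is worth $\eta n$ validation observations, and without noise sample splitting is rate optimal. We also show that no pipeline can compete with two arbitrary full-data learners at a penalty of order $1/n$.
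\end{abstract}

\section{Introduction}

Transfer learning is used when the primary data are scarce and related auxiliary data are available. Auxiliary data can also do harm, which is known as negative transfer. An analyst therefore needs an assurance that a transfer method will do about as well as what she would have done otherwise, namely run her preferred algorithm on all of her primary data.

Statistical guarantees have been developed for particular models, such as sparse linear regression \citep{LCL22} and generalized linear models \citep{TF23}. \citet{HK22} showed that there are limits to adapting to many sources. \citet{WWY23} proposed a pipeline for generic algorithms, called ART. It stacks half of the primary data with each of $M$ auxiliary data sets and aggregates the resulting fits on the other half, using the mixing scheme of \citet{Yang01}. In regression, its risk exceeds that of the non-transferred fit by a penalty of order $\log(M+1)/n$. Recent black-box methods likewise obtain their safeguards from a validation fold \citep{LL26,Zhou26,KH26}.

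The non-transferred fit in the guarantee of ART sees only half of the primary data. For a generic algorithm, this benchmark can be far worse than the analyst's actual alternative. Suppose that the label is a noisy copy of one of $K$ independent fair binary features, and that $\log K$ equals $3n/4$ times the capacity of the noise channel. By the channel coding theorem and its converse, maximum likelihood identifies the feature from $n$ observations, while no method does so from $n/2$. Holding out fewer observations does not resolve the matter. A fold of size $k$ costs a penalty of order $1/k$, so the fast rate $1/n$ requires a constant fraction of the data.

Aggregation without splitting is well understood for affine estimators \citep{LB06,DS12,Bellec18,Peng26}, and validation data can be reused when the algorithm is stable \citep{TZM18}. Data fission \citep{LDWR25} accommodates generic algorithms, but it trains them on noisier data. \citet{LB24} showed that black-box tests of an algorithm's risk have little power unless the available sample is many times the training size. To our knowledge, no published result competes with an arbitrary full-data learner at a penalty of order $1/n$.

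In this work, we show that such a guarantee is possible when the labels are noisy, and we determine its price. Our pipeline is called RESTART, for REplay with Synthetic Targets for ART. It builds a pilot model by ART and overwrites primary labels, one at a time, with labels simulated from the pilot. It then replays this process backward to decide how much weight the full-data fit should receive. We establish three results for expected squared error.
\begin{enumerate}
\item When the noise belongs to a known regular family, RESTART matches the best of the full-data learner and the $M$ transfer candidates within a factor $1+\epsilon$. The penalty has order $\{\log M+1/\epsilon\}/n$, however poor the pilot may be (Theorem~\ref{thm:upper}).
\item For binary labels with noise level $\eta\le1/4$ and $\epsilon\in[0,1]$, the minimax penalty has order
\[
\min\Big\{1,\ \frac{\log(M+1)}{n}+\frac{1}{\sqrt{\eta n}+\epsilon\eta n}\Big\}.
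\]
If the benchmark learner is denied $k\le n/2$ observations and $\epsilon>0$ is fixed, the last term becomes $1/(k+\eta n)$ (Theorem~\ref{thm:minimax}).
\item The fast rate does not extend to two arbitrary full-data learners, whatever the leading constant (Theorem~\ref{thm:two}). Transfer learning has a single baseline to protect, and this is the case in which the fast rate survives.
\end{enumerate}

Two ingredients of RESTART are borrowed. The replay uses the fixed-share update of \citet{HW98}. The fact that a synthetic observation can be hidden in a sample, at a $\chi^2$ cost inversely proportional to the sample size, comes from work on sample amplification \citep{AGSV20,AGHSV24}. That cost depends on the error of the pilot, and on its own it leads to a penalty as large as $n^{-1/2}$. The key step in our analysis is to show that the cost is incurred only while the pilot carries weight.

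Section~\ref{sec:method} describes RESTART, Section~\ref{sec:theory} states the theory, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

The \emph{primary data} $T^{(0)}=\{(\x_i,y_i)\}_{i=1}^n$ are i.i.d.\ copies of $(\X,Y)$, and $g(\x)=E(Y\mid\X=\x)$ takes values in $[0,1]$. The distribution of $\X$ is arbitrary and unknown. The \emph{auxiliary data} $T^{(1)},\dots,T^{(M)}$ are independent of $T^{(0)}$ and otherwise arbitrary.

A \emph{learner} $\cA$ is any measurable, possibly randomized, map from an ordered list of observations to a function with values in $[0,1]$. Clipping a fit to this range can only reduce its error. The \emph{full-data fit} is $\gfull=\cA(T^{(0)})$.

To simulate labels, we use a family of distributions $\{Q_\mu:\mu\in[0,1]\}$ in which $Q_\mu$ has mean $\mu$. For classification, $Q_\mu$ is Bernoulli. For Gaussian regression, $Q_\mu=N(\mu,\sigma_0^2)$.

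The aggregation rule of ART is the \emph{progressive mixture}. Given functions $f_1,\dots,f_J$, observations $(\x_i,y_i)_{i=1}^k$ and a parameter $\lambda>0$, it outputs
\begin{equation}\label{eq:pm}
\frac1k\sum_{i=1}^k\sum_{j=1}^J w_{j,i}f_j,\qquad
w_{j,i}\propto\exp\Big\{-\lambda\sum_{l<i}(y_l-f_j(\x_l))^2\Big\},\qquad \sum_j w_{j,i}=1 .
\end{equation}

\begin{algorithm}[t]
\caption{Replay}\label{alg:replay}
\textbf{Input:} a list $z$ of $N$ observations, a learner $\cB$, a pilot $f$, a length $t\ge0$, and parameters $\lambda,\alpha$.
\begin{algorithmic}[1]
\FOR{$s=1,\dots,t$}
\STATE Draw $i$ uniformly from $\{1,\dots,N\}$. Let $(\x,y)$ be the $i$th entry of the current list.
\STATE Fit $\cB$ on the other $N-1$ entries. Record its prediction $a_s$ at $\x$, together with $f_s=f(\x)$ and $y_s=y$.
\STATE Overwrite the $i$th label with a fresh draw from $Q_{f_s}$.
\ENDFOR
\STATE Set $w=1/2$.
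\FOR{$s=t,t-1,\dots,1$}
\STATE Update
\[
\bar w=\frac{w e^{-\lambda(y_s-a_s)^2}}{w e^{-\lambda(y_s-a_s)^2}+(1-w)e^{-\lambda(y_s-f_s)^2}},\qquad w\leftarrow\alpha+(1-2\alpha)\bar w .
\]
\ENDFOR
\STATE Output $W_t(z)=w$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textbf{RESTART}: \textbf{RE}play with \textbf{S}ynthetic \textbf{T}argets for \textbf{ART}}\label{alg:restart}
\textbf{Input:} $T^{(0)},\dots,T^{(M)}$, a learner $\cA$, an integer $H\ge4$, a parameter $\lambda$, and a test point $\x$.
\begin{algorithmic}[1]
\STATE Cut $T^{(0)}$ into consecutive blocks $T_1,T_2,T_3$, with $|T_1|=\lfloor n/2\rfloor$ and $|T_2|=\lfloor n/4\rfloor$.
\STATE Fit transfer candidates $\hat g^{(1)},\dots,\hat g^{(M)}$ from $T_1$ and the auxiliary data, for example $\hat g^{(m)}=\cA(T_1,T^{(m)})$.
\STATE Let the pilot $f$ be the progressive mixture \eqref{eq:pm} of these candidates on $T_2$.
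\STATE Define the learner $\cB(\cdot)=\cA(T_1,T_2,\cdot)$, so that $\gfull=\cB(T_3)$.
\STATE Draw $y^*\sim Q_{f(\x)}$. Insert $(\x,y^*)$ into $T_3$ at a uniformly random position to obtain a list $Z'$.
\STATE Draw $U$ uniformly from $\{0,\dots,H-1\}$. Compute $w=W_U(Z')$ by Algorithm~\ref{alg:replay} with $\alpha=1/H$.
\STATE Output $\tilde g(\x)=w\,\gfull(\x)+(1-w)f(\x)$.
\end{algorithmic}
\end{algorithm}

RESTART is presented in Algorithms~\ref{alg:replay} and~\ref{alg:restart}. The first loop of Algorithm~\ref{alg:replay} erases labels. Read backward, it is a stream in which each label is predicted and then restored, and the stream ends at the actual primary data. The prediction at the test point is the next round of this stream. Every fit in the replay uses exactly $n$ observations, and the fit $\gfull$ in the output uses only genuine labels.

\begin{remark}
Line 2 of Algorithm~\ref{alg:restart} may use any transfer methods. In particular, it may run several algorithms on each auxiliary data set, as in the ART-I-AM method of \citet{WWY23}. Then $M$ counts all the candidates. Averaging the output over repeated runs cannot increase its risk, by convexity.
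\end{remark}

\begin{remark}\label{rem:unlabeled}
The weight depends on the test point, and computing it takes fewer than $H$ fits. The dependence can be removed if $H$ further unlabeled draws of $\X$ are available. Whenever a synthetic label is needed, take an unused draw $\x^*$, generate $y^*\sim Q_{f(\x^*)}$, and write the whole pair $(\x^*,y^*)$ into the list. One replay then serves all test points, and Theorem~\ref{thm:upper} remains valid.
\end{remark}

\section{Theory}\label{sec:theory}

The risk of a fit $\hat g$ is $R(\hat g)=E\{\hat g(\X)-g(\X)\}^2$, which equals its excess squared prediction error. The expectation covers the training data, any internal randomization, and an independent test point $\X$. Our benchmark is
\[
R_*=\min\big\{R(\gfull),R(\hat g^{(1)}),\dots,R(\hat g^{(M)})\big\}.
\]

\subsection{RESTART for regression}

We assume that $Y\mid\X=\x$ has distribution $Q_{g(\x)}$, and that $g$ takes values in a set $\mathcal I\subseteq[0,1]$.

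\begin{assumption}[Tails]\label{ass:tail}
There is $\sigma\ge1$ such that $\int e^{t(y-\mu)}\,dQ_\mu(y)\le e^{\sigma^2t^2/2}$ for all $\mu\in\mathcal I$ and $|t|\le1/\sigma$.
\end{assumption}

This is the usual sub-exponential condition in the aggregation literature.

\begin{assumption}[Overlap]\label{ass:overlap}
There is $\kappa\ge1$ such that, for all $\mu\in\mathcal I$ and $\nu\in[0,1]$, the density $\ell=dQ_\nu/dQ_\mu$ exists and
\[
\int(\ell-1)^2dQ_\mu\le\kappa(\nu-\mu)^2,\qquad \int(\ell-1)^4dQ_\mu\le\kappa^3(\nu-\mu)^2 .
\]
\end{assumption}

Assumption~\ref{ass:overlap} says that the labels are noisy enough for a simulated label to be plausible. Both assumptions hold with $\mathcal I=[0,1]$ for additive Gaussian, Laplace or logistic noise of known positive scale. Neither assumption concerns the learner or the auxiliary data.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:tail} and~\ref{ass:overlap}, run RESTART with $\lambda=1/(22\sigma^2)$ and $4\le H\le n/(4\kappa)$. Put $\rho=\sqrt{\kappa R_*/n}$. For every learner and all auxiliary data independent of $T^{(0)}$,
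\begin{equation}\label{eq:main1}
R(\tilde g)\le R_*+C\Big\{\rho\log(e+H\rho)+\frac1H+\frac{\log M}{n}\Big\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:main2}
R(\tilde g)\le\Big(1+\frac{C\kappa H}{n}\Big)R_*+C\Big(\frac1H+\frac{\log M}{n}\Big).
\end{equation}
The constants $C$ depend only on $\sigma$.
\end{theorem}

Bound \eqref{eq:main2} is what one would get by holding out $H$ observations from a learner whose risk decays like a power of the sample size. RESTART obtains it for every learner, including one whose risk drops abruptly just before $n$. Taking $H$ of order $\epsilon n/\kappa$ gives the leading constant $1+\epsilon$ and a penalty of order $(\log M+\kappa/\epsilon)/n$.

\begin{remark}
The choice $H=\lfloor n/(4\kappa)\rfloor$ requires no $\epsilon$. For fixed $\sigma$ and $\kappa$, bound \eqref{eq:main1} then gives $R(\tilde g)\le(1+o(1))R_*$ whenever $nR_*/\log(M+1)\to\infty$. In this regime RESTART loses neither the rate nor the asymptotic constant of the full-data learner.
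\end{remark}

\subsection{RESTART for classification}

Let $\mathcal P_\eta$ be the set of all distributions of $(\X,Y)$ with $Y\in\{0,1\}$ and $\eta\le g\le1-\eta$. Here the noise family is automatically known. For $\eta>0$ we have $\int(\ell-1)^2dQ_\mu=(\nu-\mu)^2/\{\mu(1-\mu)\}$ and $|\ell-1|\le1/\eta$. Theorem~\ref{thm:upper} therefore applies with $\sigma=1$ and $\kappa=2/\eta$.

To assess optimality, we take the transfer candidates to be fixed functions $f_1,\dots,f_M$, as when they are trained on auxiliary data alone. We also allow the benchmark learner to be denied $k$ observations.

\begin{definition}\label{def:price}
Let $\hat g_{n-k}$ be the fit of $\cA$ on the first $n-k$ primary observations. The \emph{price of safe transfer} is
\[
\psi_k(n,M,\eta,\epsilon)=\sup_{\cA,f_1,\dots,f_M}\ \inf_{\tilde g}\ \sup_{P\in\mathcal P_\eta}
\Big[R(\tilde g)-(1+\epsilon)\min\{R(\hat g_{n-k}),R(f_1),\dots,R(f_M)\}\Big].
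\]
The infimum is over all procedures based on $n$ observations, with full knowledge of $\cA,f_1,\dots,f_M$ and no limit on computation.
\end{definition}

\begin{theorem}\label{thm:minimax}
Let $n,M\ge1$ and $0\le\eta\le1/4$, and read $1/0$ as $\infty$.
\begin{enumerate}
\item[(i)] For $0\le\epsilon\le1$, up to absolute constants,
\[
\psi_0(n,M,\eta,\epsilon)\asymp\min\Big\{1,\ \frac{\log(M+1)}{n}+\frac{1}{\sqrt{\eta n}+\epsilon\eta n}\Big\}.
\]
RESTART attains this rate with a suitable $H$.
\item[(ii)] For every $\epsilon>0$ and $0\le k\le n/2$, up to constants depending only on $\epsilon$,
\[
\psi_k(n,M,\eta,\epsilon)\asymp\min\Big\{1,\ \frac{\log(M+1)}{n}+\frac{1}{k+\eta n}\Big\}.
\]
\end{enumerate}
\end{theorem}

The term $\log(M+1)/n$ is the classical price of aggregation \citep{Tsy03}. The other term is the price of protecting a learner that uses the same data. It does not grow with the number of auxiliary data sets.

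Part (i) shows that the factor $1+\epsilon$ is necessary. With leading constant one, the penalty is of order $n^{-1/2}$ even for $M=1$ and constant $\eta>0$.

Part (ii) shows that label noise at level $\eta$ is worth a validation set of size $\eta n$. When $\eta=0$, the hold-out penalty $1/k$ cannot be improved at any leading constant, however large. The distributions used to prove this satisfy the regression assumptions of \citet{WWY23}. Under those assumptions alone, the fast rate requires a benchmark that is denied a constant fraction of the data. Some further condition, such as Assumption~\ref{ass:overlap}, is therefore needed in Theorem~\ref{thm:upper}.

\subsection{A second full-data learner}

RESTART gives the whole primary data set to one learner only. The next result shows that this restriction cannot be lifted at the same rate.

\begin{theorem}\label{thm:two}
For every $C_0\ge1$ there is $c>0$ such that the following holds for all sufficiently large $n$. There are two learners, with fits $\hat g^+$ and $\hat g^-$ on all $n$ observations, such that every procedure $\tilde g$ based on these observations satisfies
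\[
R(\tilde g)\ge C_0\min\{R(\hat g^+),R(\hat g^-)\}+c\,\frac{\log n}{n}
\]
for some $P\in\mathcal P_{1/4}$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

When labels are noisy and the noise family is known, a generic transfer pipeline can compete at the fast rate with the learner that uses all the primary data. For binary labels, RESTART attains the optimal trade-off between the leading constant and the penalty.

Our guarantees concern expected squared error, and the regression result requires the noise law to be known. We have not determined the optimal penalty for two or more full-data learners at a fixed leading constant above one; Theorem~\ref{thm:two} shows only that it exceeds order $1/n$. The numerical performance of RESTART also remains to be studied.

\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We start with a standard property of exponential weights \citep{Yang01,Catoni04,JRT08}. We include its proof because we need to retain a variance term.

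\begin{lemma}\label{lem:ew}
Suppose Assumption~\ref{ass:tail} holds and $\lambda=1/(22\sigma^2)$. Let $Y\sim Q_\mu$ with $\mu\in\mathcal I$. Let $a_1,\dots,a_J\in[0,1]$, and let $w_1,\dots,w_J$ be positive weights summing to one. Put $\bar a=\sum_jw_ja_j$ and $s^2=\sum_jw_j(a_j-\bar a)^2$, and let $\bar w_j\propto w_je^{-\lambda(Y-a_j)^2}$ sum to one. Then, for every $j$,
\begin{equation}\label{eq:ew}
E\log(\bar w_j/w_j)\ge\lambda\big\{(\bar a-\mu)^2-(a_j-\mu)^2+s^2/2\big\}.
\end{equation}
Moreover, the progressive mixture \eqref{eq:pm} of fixed functions has risk at most $\min_jR(f_j)+(\log J)/(\lambda k)$.
\end{lemma}

\begin{proof}
Write $d_j=a_j-\bar a$ and $\delta_j=(a_j-\mu)^2-(\bar a-\mu)^2$. Then $|\delta_j|\le2|d_j|$ and $\sum_jw_j\delta_j=s^2$. Also
\[
D_j:=(Y-\bar a)^2-(Y-a_j)^2=2(Y-\mu)d_j-\delta_j .
\]
Assumption~\ref{ass:tail} gives $Ee^{\lambda D_j}\le e^{x_j}$, where $x_j=-\lambda\delta_j+2\lambda^2\sigma^2d_j^2$ satisfies $|x_j|\le3\lambda|d_j|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
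\[
E\sum_jw_je^{\lambda D_j}\le1-\lambda s^2+11\lambda^2\sigma^2s^2=1-\lambda s^2/2 .
\]
Now $\log(\bar w_j/w_j)=\lambda D_j-\log\sum_lw_le^{\lambda D_l}$, so Jensen's inequality yields \eqref{eq:ew}. For the last claim, sum \eqref{eq:ew} over the $k$ observations. The left side telescopes to at most $\log J$, and the risk is convex.
\end{proof}

In Steps 1--4 we condition on $T_1$, $T_2$ and the pilot $f$. Let $R_\cB$ and $R_f$ be the conditional risks of $\cB(T_3)$ and $f$. Constants $C$ depend only on $\sigma$. Put
\[
N=|T_3|+1\ge n/4,\qquad \alpha=1/H\le1/4,\qquad \theta=\kappa/N\le\alpha,\qquad
\Omega(u)=\sqrt{\theta u}\,\log\big(e+\sqrt{\theta u}/\alpha\big).
\]
The function $\Omega$ is increasing, with $\Omega(0)=0$. It is concave, because its derivative is proportional to $s^{-1}\log(e+s)+(e+s)^{-1}$ at $s=\sqrt{\theta u}/\alpha$, and this decreases in $s$. Hence $\Omega$ is subadditive and $\Omega(cu)\le c\,\Omega(u)$ for $c\ge1$. From $\log(e+s)\le1+\sqrt s$ and $\theta\le\alpha$ we obtain
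\begin{equation}\label{eq:Omega}
\Omega(u)\le2\alpha^{1/4}(u+\alpha)^{3/4}\le2(u+\alpha).
\end{equation}

\paragraph{Step 1: The test point is the last round of a replay.}
Let $Z=((\X_i,Y_i))_{i=1}^N$ be i.i.d.\ primary observations, and let $I$ be an independent uniform index. Obtain $Z'$ by overwriting $Y_I$ with a draw from $Q_{f(\X_I)}$. Write $Z_{-I}$ for the list with entry $I$ deleted. The triple $(Z_{-I},\X_I,Z')$ has the same law as the triple consisting of $T_3$, a random test point and the augmented list in Algorithm~\ref{alg:restart}. Set
\[
a=\cB(Z_{-I})(\X_I),\qquad w=W_U(Z'),\qquad \bar a=wa+(1-w)f(\X_I).
\]
The conditional risk of RESTART equals $E\{\bar a-g(\X_I)\}^2$. It is therefore at most
\[
G:=E\{\bar a-g(\X_I)\}^2+\tfrac12E\big[w(1-w)\{a-f(\X_I)\}^2\big].
\]

We use three facts. First, given $(I,Z',a,w)$, the label $Y_I$ has law $Q_{g(\X_I)}$. Second, the passage from $Z$ to $Z'$ is one erasing step of Algorithm~\ref{alg:replay}. Updating $w$ with the record $(a,f(\X_I),Y_I)$ thus gives a weight distributed as $W_{U+1}(Z)$. Third, with $\ell_i=(dQ_{f(\X_i)}/dQ_{g(\X_i)})(Y_i)$, every bounded measurable $F$ satisfies
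\begin{equation}\label{eq:com}
EF(I,Z')=E\Big[\frac1N\sum_{i=1}^N\ell_iF(i,Z)\Big].
\end{equation}
The function $F$ may also depend on independent randomness, such as that used in the replay.

Let $\xi=N^{-1}\sum_i(\ell_i-1)$. Its summands are independent and centered. By Assumption~\ref{ass:overlap}, $E\xi^4\le3\theta^2R_f^2+\theta^3R_f$, and so
\begin{equation}\label{eq:xi}
(E\xi^4)^{1/2}\le2\theta(R_f+\theta).
\end{equation}

\paragraph{Step 2: A bound for the last round.}
Fix a competitor $j\in\{\cB,f\}$. A weight $w$ assigns mass $w$ to $\cB$ and mass $1-w$ to $f$. Let $v$ be the mass of $j$ under $w=W_U(Z')$. Let $\bar v$ be its mass after the exponential update with $Y_I$, and let $V^+=\alpha+(1-2\alpha)\bar v$. Finally, let $V$ be the mass of $j$ under $W_U(Z)$. By the first fact and Lemma~\ref{lem:ew},
\[
\lambda(G-R_j)\le E\log(1/v)-E\log(1/\bar v).
\]

Define $\Psi(x)=\log(1/x)+\alpha/x$, which is positive on $(0,1]$. Since $\bar v=(V^+-\alpha)/(1-2\alpha)$,
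\[
\log(1/\bar v)=\log(1/V^+)-\log(1-\alpha/V^+)+\log(1-2\alpha)\ge\Psi(V^+)-4\alpha .
\]
By the second fact, $E\Psi(V^+)$ averages over replays of $Z$ of lengths $1,\dots,H$, whereas $E\Psi(V)$ averages over lengths $0,\dots,H-1$. Hence
\[
E\Psi(V^+)\ge E\Psi(V)-\alpha\Psi(1/2)\ge E\Psi(V)-2\alpha .
\]
By \eqref{eq:com}, $E\log(1/v)=E[(1+\xi)\log(1/V)]$. Combining these relations gives
\begin{equation}\label{eq:last}
\lambda(G-R_j)\le6\alpha+E\big[\xi\log(1/V)-\alpha/V\big].
\end{equation}

\paragraph{Step 3: Localization.}
For every $b\ge\alpha$, we claim that
\begin{equation}\label{eq:pointwise}
\xi\log(1/V)-\alpha/V\le2(1-V)\Big\{|\xi|\big(1+\log(b/\alpha)\big)+|\xi|^{4/3}b^{-1/3}\Big\}.
\end{equation}
This is clear when $\xi\le0$. When $V\ge1/2$, it follows from $\log(1/V)\le2(1-V)$. In the remaining case $2(1-V)\ge1$, and
\[
\sup_{s>0}(\xi\log s-\alpha s)=\xi\log\frac{\xi}{e\alpha}\le\xi\log\frac b\alpha+\xi\Big(\frac\xi b\Big)^{1/3},
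\]
because $\log(x/e)\le x^{1/3}$ for $x>0$. This proves \eqref{eq:pointwise}.

Let $\pi=E(1-V)$, and suppose that $u>0$ satisfies $\pi(E\xi^4)^{1/2}\le\theta u$. Put $r=\sqrt{\theta u}$. As $0\le1-V\le1$, H\"older's inequality gives
\[
E[(1-V)|\xi|]\le\pi^{1/2}(E\xi^4)^{1/4}\le r,\qquad
E[(1-V)|\xi|^{4/3}]\le\pi^{2/3}(E\xi^4)^{1/3}\le r^{4/3}.
\]
Take $b=\max(r,\alpha)$. The expectation of the right side of \eqref{eq:pointwise} is then at most $2r\{2+\log(b/\alpha)\}\le6\Omega(u)$. With \eqref{eq:last}, we have shown that
\begin{equation}\label{eq:key}
\pi(E\xi^4)^{1/2}\le\theta u\quad\Longrightarrow\quad G\le R_j+\frac6\lambda\{\alpha+\Omega(u)\}.
\end{equation}
For $j=f$, the bounds $\pi\le1$ and \eqref{eq:xi} allow $u=2(R_f+\alpha)$. Thus
\begin{equation}\label{eq:vsf}
G\le R_f+C\{\alpha+\Omega(R_f)\}.
\end{equation}

\paragraph{Step 4: A poor pilot carries little weight.}
Now take $j=\cB$, so that $\pi$ is the expected mass of the pilot. Let
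\[
\Gamma=\frac1N\sum_{i=1}^N\ell_i\{f(\X_i)-g(\X_i)\}^2 .
\]
Then $E\Gamma=R_f$. Since $E(\ell_i^2\mid\X_i)\le2\kappa$ and $|f-g|\le1$, we also have $\mathrm{Var}(\Gamma)\le2\theta R_f$. With $f$ and $g$ evaluated at $\X_I$,
\[
(1-w)(f-g)^2+w(a-g)^2=(\bar a-g)^2+w(1-w)(a-f)^2 .
\]
This identity and \eqref{eq:com} give $E[(1-V)\Gamma]=E[(1-w)(f-g)^2]\le2G$. By the Cauchy--Schwarz inequality,
\[
\pi R_f=E[(1-V)\Gamma]+E[(1-V)(R_f-\Gamma)]\le2G+\sqrt{2\theta\pi R_f}\le2G+\tfrac12\pi R_f+\theta .
\]
Hence $\pi R_f\le4G+2\theta$, and \eqref{eq:xi} yields $\pi(E\xi^4)^{1/2}\le8\theta(G+\alpha)$. We may therefore use $u=8(G+\alpha)$ in \eqref{eq:key}:
\begin{equation}\label{eq:self}
G\le R_\cB+\frac6\lambda\{\alpha+\Omega(8G+8\alpha)\}.
\end{equation}
The risk of the pilot no longer appears. By \eqref{eq:Omega} and Young's inequality,
\[
G\le R_\cB+C\alpha^{1/4}(G+\alpha)^{3/4}\le R_\cB+G/2+C\alpha ,
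\]
so $G\le2R_\cB+C\alpha$. Substituting this into the right side of \eqref{eq:self} gives
\begin{equation}\label{eq:vsB}
G\le R_\cB+C\{\alpha+\Omega(R_\cB)\}.
\end{equation}

\paragraph{Step 5: Removing the conditioning.}
We have $ER_\cB=R(\gfull)$. Lemma~\ref{lem:ew}, applied conditionally on the candidates, gives $ER_f\le\min_mR(\hat g^{(m)})+C(\log M)/n$. Take expectations in \eqref{eq:vsf} and \eqref{eq:vsB}. Concavity and subadditivity of $\Omega$, together with \eqref{eq:Omega}, yield
\[
R(\tilde g)\le R_*+C\{\Omega(R_*)+\alpha+(\log M)/n\}.
\]
Since $\theta\le4\kappa/n$, this is \eqref{eq:main1}. Bound \eqref{eq:main2} follows from $\rho\log(e+H\rho)\le\rho+H\rho^2\le2H\rho^2+1/H$.

For the variant in Remark~\ref{rem:unlabeled}, the three facts of Step 1 still hold, and $\X_I$ is independent of $w$. The only change is in Step 4, where we take $\Gamma=R_f(1+\xi)$. It has mean $R_f$ and variance at most $2\theta R_f$, and it satisfies $E[(1-V)\Gamma]=E[(1-w)(f-g)^2]$. \qed

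\subsection{Proof of Theorem~\ref{thm:minimax}}

Put $\epsilon'=\max\{\epsilon,(\eta n)^{-1/2}\}$. For $\eta>0$, the quantity $\epsilon'\eta n$ is within a factor two of $\sqrt{\eta n}+\epsilon\eta n$. All risks are at most one, and $\psi_k$ is nonincreasing in $\epsilon$.

\paragraph{Upper bounds.}
In (i) we may assume $\eta n\ge1$, since otherwise the rate is of constant order. Take $H=\lfloor c_0\epsilon'\eta n\rfloor$ for a small absolute constant $c_0\le1/8$. If $H<4$, the rate is again of constant order. Otherwise \eqref{eq:main2} gives
\[
R(\tilde g)\le(1+\epsilon')R_*+C\Big\{\frac1{\epsilon'\eta n}+\frac{\log M}n\Big\}.
\]
When $\epsilon'>\epsilon$, we have $\epsilon'R_*\le\epsilon'=1/(\epsilon'\eta n)$. This proves the upper bound in (i).

For (ii), compare two procedures. The first applies (i), with $\min(\epsilon,1)$, to the learner that ignores its last $k$ observations. The second is available when $k\ge1$. It aggregates $f_1,\dots,f_M$ on the first $n-k$ observations, and then aggregates the result with $\hat g_{n-k}$ on the last $k$. By Lemma~\ref{lem:ew}, its penalty is at most $C\{(\log M)/n+1/k\}$. The smaller of the two penalties has the stated order.

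\paragraph{The classical lower bound.}
This is Assouad's argument. Let $d=\min\{\lfloor\log_2(M+1)\rfloor,n\}$ and $h=\sqrt{d/n}/8$. Let $\X$ be uniform on $d$ points, and let $g$ take either of the values $1/2\pm h$ at each point. These $2^d\le M+1$ functions can be supplied by $f_1,\dots,f_M$ and a learner with a fixed output, so the benchmark risk is zero.

Changing one sign changes the law of the sample by at most $(n/d)\,4h^2/(1/4-h^2)\le4/15$ in Kullback--Leibler divergence. By Pinsker's inequality, the change in total variation is at most $1/2$. Under uniformly random signs, every procedure therefore misjudges each sign with probability at least $1/4$, and its average risk is at least $h^2/4$. Thus, for all $k$, $\eta$ and $\epsilon$,
\begin{equation}\label{eq:assouad}
\psi_k\ge c\min\{1,\log(M+1)/n\}.
\end{equation}

\paragraph{A family at the threshold of identifiability.}
The following is a random coding construction. Its noiseless version resembles the random formulas of \citet{Tal96}.

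Let $0<a\le1/4$, and put
\[
\gamma=\frac{\eta}{1-\eta}\le\frac13,\qquad z=1-a(1-\gamma)\ge\frac34,\qquad b=\frac{a\gamma}{z}\le2a\eta,\qquad \beta=\frac12-\eta\in\Big[\frac14,\frac12\Big].
\]
The covariate is $\X\in\{-1,0,1\}^K$, with $K$ chosen below. Since this set is finite, it can be embedded in $\mathbb R$. Under $P_0$, the sign $S=2Y-1$ is fair. The coordinates $X_j$ are independent of $S$ and of each other, with $P_0(X_j=1)=P_0(X_j=-1)=a$. For $1\le j\le K$, define
\[
\frac{dP_j}{dP_0}=\frac{\gamma^{\mathbf 1\{X_j=-S\}}}{z},\qquad\text{where }0^0=1 .
\]
The regression functions are $g_0\equiv1/2$ and $g_j=1/2+\beta X_j$, so all these laws belong to $\mathcal P_\eta$. Take every $f_m\equiv1/2$, and write $E_j$ and $R_j$ for expectation and risk under $P_j$.

We have $P_j(X_j\ne0)=a(1+\gamma)/z\in[a,2a]$. Under $P_j$ the other coordinates keep their $P_0$ law and are independent of $(X_j,Y)$. Therefore
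\begin{equation}\label{eq:dist}
R_0(f_1)=0,\qquad R_j(f_1)\le a/2,\qquad R_j(g_l)\le a\qquad(1\le j,l\le K).
\end{equation}

Let $N_j$ count the observations with $X_j=-S$. Under $P_j$ it is $\mathrm{Bin}(n,b)$, with mode $N^*=\lfloor(n+1)b\rfloor$. Put $q=P_j(N_j=N^*)$ and $L^*=\gamma^{N^*}z^{-n}$. Since $-\log z\ge2a/3$ and $b\log(1/\gamma)\le4a/(3e)\le a/2$, we have $\log L^*\ge na/6-1$. This also holds when $\gamma=0$. Fix $B\ge16$ and assume
\begin{equation}\label{eq:size}
na\ge6(1+\log B).
\end{equation}
Then $K:=\lfloor L^*/B\rfloor$ is at least one, and $B\le L^*/K\le2B$.

The likelihood ratio of the sample and the test covariate $\X$, under $P_j$ against $P_0$, is
\[
\Lambda_j=m_j(\X)\,\gamma^{N_j}z^{-n}.
\]
Here $m_j=1/z$ when $X_j=0$, and $m_j=(1+\gamma)/(2z)\in[1/2,1]$ otherwise. Define
\[
\Lambda=\frac1K\sum_j\Lambda_j,\qquad \bar g(\X)=\frac{\sum_j\Lambda_jg_j(\X)}{\sum_j\Lambda_j},\qquad \bar R=\frac1K\sum_jR_j(\bar g),
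\]
where the sums run over $1\le j\le K$ and $\bar g=1/2$ when $\Lambda=0$. Thus $\bar g$ is the Bayes learner for a uniformly random $j$.

Consider the event $\mathcal E_j=\{N_j=N^*,\ X_j\ne0,\ \sum_{l\ne j}\Lambda_l\le2K\}$, where $X_j$ refers to the test covariate. Under $P_j$ its three conditions are independent, and $E_j\Lambda_l=1$ for $l\ne j$. Markov's inequality gives $P_j(\mathcal E_j)\ge qa/2$. On $\mathcal E_j$ we have $B/2\le\Lambda_j/K\le2B$. Hence $\Lambda\le3B$, and the indices other than $j$ have total weight at most $1/4$ in $\bar g$. It follows that $|\bar g-1/2|\ge\beta/2\ge1/8$ on $\mathcal E_j$. For every procedure $\tilde g$,
\begin{align}
B\,R_0(\tilde g)+\frac1K\sum_jR_j(\tilde g)
&=\bar R+E_0\big[B(\tilde g-1/2)^2+\Lambda(\tilde g-\bar g)^2\big]\notag\\
&\ge\bar R+E_0\Big[\frac{B\Lambda}{B+\Lambda}(\bar g-1/2)^2\Big]\notag\\
&=\bar R+\frac1K\sum_jE_j\Big[\frac{B}{B+\Lambda}(\bar g-1/2)^2\Big]\ \ge\ \bar R+\frac{qa}{512}.\label{eq:gap}
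\end{align}

\paragraph{The lower bound in (ii).}
Take
\[
B=6144(1+\epsilon),\qquad a=\min\Big\{\frac14,\ \frac1{2k},\ \frac1{4B\eta n}\Big\}.
\]
Up to constants depending on $\epsilon$, we have $a\asymp\min\{1,1/(k+\eta n)\}$. If \eqref{eq:size} fails, then $a$ is at most of order $1/n$, and \eqref{eq:assouad} suffices. Assume that \eqref{eq:size} holds. Since $(n+1)b\le1/B$, we have $N^*=0$ and $q\ge1/2$.

Let $\cA$ output $g_l$ for the smallest $l$ such that none of its $n-k$ observations has $X_l=-S$. If there is no such $l$, it outputs $g_1$. Under $P_j$, it fails to output $g_j$ with probability at most
\[
nb+K(1-a)^{n-k}\le\frac1B+\frac{(1-a)^{-k}}B\le\frac3B .
\]
Here we used $K\le z^{-n}/B$, $1-a\le z$ and $ka\le1/2$. By \eqref{eq:dist}, its risk under $P_j$ is at most $3a/B$.

If a procedure has worst-case penalty $\psi$ for this learner, then \eqref{eq:gap} gives
\[
(B+1)\psi+\frac{3(1+\epsilon)a}B\ge\frac a{1024}.
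\]
Hence $\psi\ge a/\{2048(B+1)\}$. Together with \eqref{eq:assouad}, this proves (ii).

\paragraph{The lower bound in (i).}
By Chebyshev's inequality, $\mathrm{Bin}(n,b)$ puts mass at least $3/4$ on at most $4\sqrt{nb}+1$ integers. Thus $q/512\ge c_1(1+\eta na)^{-1/2}$ for an absolute constant $c_1\in(0,1]$.

If $\epsilon'>c_1/12$, which includes the case $\eta=0$, the claim follows from (ii) with $k=0$ and $\epsilon=1$. Otherwise take
\[
B=16,\qquad a=\frac{c_1^2}{4\epsilon'^2\eta n}\le\frac14 .
\]
Then $\eta na\ge36$, so \eqref{eq:size} holds and $q/512\ge c_1(2\eta na)^{-1/2}\ge\epsilon'$.

Let $\cA$ be the learner $\bar g$. By \eqref{eq:dist},
\[
(1+\epsilon)\min\{R_j(\bar g),R_j(f_1)\}\le R_j(\bar g)+\epsilon a/2 .
\]
If a procedure has worst-case penalty $\psi$, then \eqref{eq:gap} gives $17\psi+\bar R+\epsilon a/2\ge\bar R+\epsilon'a$. Therefore
\[
\psi\ge\frac{\epsilon'a}{34}=\frac{c_1^2}{136\,\epsilon'\eta n}.
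\]
Together with \eqref{eq:assouad}, this proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:two}}

The two learners are the maximum likelihood decoders for the two cosets of a single parity check code.

Let $\X$ be uniform on $\{1,\dots,L\}$, with $L\ge4$ chosen below. For $s\in\{\pm1\}^L$, let $g_s(x)=1/2+s_x/4$. Put $S_x=\sum_{i:\x_i=x}(2y_i-1)$. The fit $\hat g^\pm$ is $g_{\hat s}$, where $\hat s$ maximizes $\sum_x\hat s_xS_x$ subject to $\prod_x\hat s_x=\pm1$.

Under $g_s$, let $D_x=s_xS_x$ and $p_L=P(D_1=0)$. The joint law of the $D_x$ does not depend on $s$. Put $u(\omega)=1-(\sqrt3/2)\cos\omega\in[1/8,2]$. Independence of the observations gives
\[
E\big[3^{-D_1/2}e^{i\omega D_1}\big]=\Big(1-\frac{u(\omega)}L\Big)^n,\qquad
E\big[3^{-(D_1+D_2)/2}e^{i\omega D_1+i\omega'D_2}\big]=\Big(1-\frac{u(\omega)+u(\omega')}L\Big)^n .
\]
Both expressions are nonnegative, and the second is at most $(1-u(\omega)/L)^n(1-u(\omega')/L)^n$. Fourier inversion therefore yields
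\begin{equation}\label{eq:fourier}
\begin{gathered}
p_L=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\frac{u(\omega)}L\Big)^nd\omega,\\
P(D_1=j)\le3^{j/2}p_L,\qquad P(D_1=j,D_2=j')\le3^{(j+j')/2}p_L^2 .
\end{gathered}
\end{equation}

Consider the learner whose parity agrees with that of $s$, and let $\mathcal W=\{x:\hat s_x\ne s_x\}$. This set has even size. Any two distinct members satisfy $D_x+D_{x'}\le0$, since otherwise flipping both signs would improve the objective. So at most one member has $D_x>0$, and at least half of the members have $D_x\le0$. For any $t\ge0$, the risk of this learner is thus at most
\[
P(D_1\le-t)+L\,P(D_1\le0,\,D_2\le t)\le C\big(3^{-t/2}p_L+3^{t/2}Lp_L^2\big).
\]
If $Lp_L\le1$, choosing $3^{-t}=Lp_L$ gives, for every $s$,
\begin{equation}\label{eq:parity}
\min\{R(\hat g^+),R(\hat g^-)\}\le2C\,p_L\sqrt{Lp_L}.
\end{equation}

Now let $s$ be uniformly random. On $\{S_x=0\}$ the posterior of $s_x$ is uniform, so $g_s(x)$ has posterior variance $1/16$. Every procedure therefore has risk at least $p_L/16$ for some $s$.

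It remains to choose $L$. Fix $\delta\in(0,1)$ with $2CC_0\sqrt\delta\le1/32$. By \eqref{eq:fourier}, $e^{-4n/L}\le p_L\le e^{-n/(8L)}$. Hence $Lp_L\to0$ at $L=\lceil\sqrt n\rceil$, and $Lp_L\to\infty$ at $L=\lceil8n/\log n\rceil$. For $L\ge\sqrt n$, we also have $p_{L+1}\le(1+4/L^2)^np_L\le e^4p_L$. For large $n$, there is consequently an $L\le8n/\log n$ with
\[
\delta/(2e^4)\le Lp_L\le\delta .
\]
For this $L$, the lower bound $p_L/16$ exceeds $C_0$ times the right side of \eqref{eq:parity} by at least $p_L/32\ge c(\log n)/n$. \qed

\begin{thebibliography}{99}\small

\bibitem[Axelrod et~al.(2020)]{AGSV20} Axelrod, B., Garg, S., Sharan, V., \& Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. \emph{International Conference on Machine Learning}.

\bibitem[Axelrod et~al.(2024)]{AGHSV24} Axelrod, B., Garg, S., Han, Y., Sharan, V., \& Valiant, G. (2024). On the statistical complexity of sample amplification. \emph{Annals of Statistics}, 52.

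\bibitem[Bellec(2018)]{Bellec18} Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics}, 46, 30--59.

\bibitem[Catoni(2004)]{Catoni04} Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer.

\bibitem[Dalalyan and Salmon(2012)]{DS12} Dalalyan, A. S., \& Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Annals of Statistics}, 40, 2327--2355.

\bibitem[Hanneke and Kpotufe(2022)]{HK22} Hanneke, S., \& Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 50, 3119--3143.

\bibitem[Herbster and Warmuth(1998)]{HW98} Herbster, M., \& Warmuth, M. K. (1998). Tracking the best expert. \emph{Machine Learning}, 32, 151--178.

\bibitem[Juditsky et~al.(2008)]{JRT08} Juditsky, A., Rigollet, P., \& Tsybakov, A. B. (2008). Learning by mirror averaging. \emph{Annals of Statistics}, 36, 2183--2206.

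\bibitem[Kwon and Ham(2026)]{KH26} Kwon, O.-R., \& Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.

\bibitem[Leiner et~al.(2025)]{LDWR25} Leiner, J., Duan, B., Wasserman, L., \& Ramdas, A. (2025). Data fission: Splitting a single data point. \emph{Journal of the American Statistical Association}, 120.

\bibitem[Leung and Barron(2006)]{LB06} Leung, G., \& Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory}, 52, 3396--3410.

\bibitem[Li et~al.(2022)]{LCL22} Li, S., Cai, T. T., \& Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society B}, 84, 149--173.

\bibitem[Lin and Li(2026)]{LL26} Lin, Y., \& Li, S. (2026). Context-constrained transfer learning for tabular foundation models via data distillation. arXiv:2607.04809.

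\bibitem[Luo and Barber(2024)]{LB24} Luo, Y., \& Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

\bibitem[Peng(2026)]{Peng26} Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem[Talagrand(1996)]{Tal96} Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 243--258.

\bibitem[Tennenholtz et~al.(2018)]{TZM18} Tennenholtz, G., Zahavy, T., \& Mannor, S. (2018). Train on validation: Squeezing the data lemon. arXiv:1802.05846.

\bibitem[Tian and Feng(2023)]{TF23} Tian, Y., \& Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{Journal of the American Statistical Association}, 118, 2684--2697.

\bibitem[Tsybakov(2003)]{Tsy03} Tsybakov, A. B. (2003). Optimal rates of aggregation. \emph{Learning Theory and Kernel Machines}, 303--313. Springer.

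\bibitem[Wang et~al.(2023)]{WWY23} Wang, B., Wu, Y., \& Ye, C. (2023). The ART of transfer learning: An adaptive and robust pipeline. arXiv:2305.00520.

\bibitem[Yang(2001)]{Yang01} Yang, Y. (2001). Adaptive regression by mixing. \emph{Journal of the American Statistical Association}, 96, 574--588.

\bibitem[Zhou(2026)]{Zhou26} Zhou, Y. (2026). Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743.

\end{thebibliography}
\end{document}
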